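\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{standingassumption}[theorem]{Standing Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\qv}{d\langle Y\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title[Anomalous exponents for the Davis and Norman problem]{Anomalous Exponents for the Davis and Norman Problem with Price-Dependent Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

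\begin{abstract}
For logarithmic utility from consumption in the Black-Scholes model, Gerhold, Muhle-Karbe, and Schachermayer [\emph{Stochastics}, 84, 2012] expanded the value function to all orders in $\lambda^{1/3}$, where $\lambda$ is the relative bid-ask spread. We show that such an expansion cannot in general be continued beyond the order $\lambda$ once the coefficients depend on the stock price. We consider smooth, bounded, nondegenerate coefficients with Merton proportion in $(0,1)$, for which the gamma of the frictionless portfolio stays away from zero at infinity and has only zeros of finite order. If it has no zeros, the terms of order $\lambda^{2/3}$ and $\lambda$ leave a remainder $O(\lambda^{4/3})$. Otherwise they are followed by a term in $\lambda^{1+1/(4k)}$, where $k$ is the highest order of a zero, and we identify its coefficient. For $k\ge2$ the coefficient never vanishes. For $k=1$ it is nonzero at all initial prices if the impatience rate is small, and at some initial prices for all impatience rates but at most one.
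\end{abstract}

\maketitle

\section{Introduction}

An investor who pays proportional transaction costs cannot follow the frictionless policy of Merton \cite{merton}. In the Black-Scholes model she instead keeps her fraction of wealth in stock in an interval around the Merton proportion $\theta$. This was found by Magill and Constantinides \cite{mc} and proved by Davis and Norman \cite{dn} and by Shreve and Soner \cite{ss}.

For a small spread $\lambda$, the resulting loss of utility is of order $\lambda^{2/3}$, see Jane\v{c}ek and Shreve \cite{js}. Gerhold, Muhle-Karbe, and Schachermayer \cite{gms} showed much more for logarithmic utility and $0<\theta<1$: the value function is a power series in $\lambda^{1/3}$. They also suggested that their small-cost arguments should be useful in more complicated models. Choi \cite{choi} obtained the corresponding series for power utility and $\theta\neq1$. Herdegen, Hobson, and Tse \cite{hht} derived higher-order expansions for recursive preferences, and also treated the case $\theta=1$, where the leading order is different. All these papers assume constant coefficients.

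For general dynamics, the leading term is governed by the \emph{gamma} of the frictionless portfolio, that is, by the sensitivity of the number of shares to the stock price. This goes back to Whalley and Wilmott \cite{ww}. General formulas were derived by Martin \cite{martin} and by Kallsen and Muhle-Karbe \cite{kmk}, and rigorous leading-order results are due to Soner and Touzi \cite{st}, Kallsen and Li \cite{kl}, and Cai, Rosenbaum, and Tankov \cite{crt}, among others. Where the gamma vanishes, the no-trade band given by these formulas shrinks to a point. This case is excluded in \cite{kl}, for instance, although the formula for the leading term remains meaningful.

Here we prove that zeros of the gamma destroy the cube-root expansion itself. We keep the setting of \cite{gms}, including the condition $0<\theta<1$, and only let the drift and the volatility be smooth bounded functions of the log price $y$. Up to normalization, the gamma is then $\Gamma=\theta(1-\theta)-\theta'$. Suppose that $\Gamma$ stays away from zero at infinity and that its zeros $y_j$ have finite orders $k_j$, with maximum $k\ge1$. Under Standing Assumption \ref{sa}, Theorem \ref{thm:main} shows that the value function satisfies
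\begin{equation}\label{eq:intro}
u(\lambda)=u(0)-u_2\lambda^{2/3}-u_3\lambda
-\frac1\delta\Big(\sum_{j:\,k_j=k}c_jG(y,y_j)+o(1)\Big)\Big(\frac\lambda2\Big)^{1+\frac1{4k}} .
\end{equation}
Here $u_2$ and $u_3$ are explicit, $\delta$ is the impatience rate, and $G(y,y_j)$ is the expected discounted local time of the log price at $y_j$. If $\Gamma$ has no zeros, the last term is replaced by $O(\lambda^{4/3})$.

The exponents $5/4,\,9/8,\,13/12,\dots$ lie strictly between $1$ and $4/3$, so the point is to show that the new term is really present. At a multiple zero it is caused by consumption, and $c_j$ is an explicit positive integral. At a simple zero, $c_j$ is given by a universal function $K$, evaluated at a point proportional to $\delta$. We prove that $K$ is convex and that
\[
K(0)=-\frac{128}{315}\Big(\frac32\Big)^{5/4}.
\]
This yields a sharp criterion within our class of models. For all $\delta$ but at most one, the value function has a cube-root expansion with remainder $O(\lambda^{4/3})$ at every initial price if and only if $\Gamma$ has no zeros. Moreover, no remainder $O(\lambda^p)$ with $p>1$ is valid for all real-analytic models. We treat only logarithmic utility and a single stock, and our results concern the value function rather than the optimal trading boundaries.

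Section 2 reduces utility maximization to a tracking problem, and Section 3 explains the exponents informally. In Section 4 we estimate the cost of tracking away from the zeros of $\Gamma$ and near them. These estimates are combined in Section 5 to prove \eqref{eq:intro}. In Section 6 we compute $K(0)$ and give examples.

\section{The Merton problem with price-dependent coefficients}

Let $(\cF_t)_{t\ge0}$ be the augmented filtration of a Brownian motion $W$. The bond price equals $1$. The stock is bought at the price $S=e^Y$ and sold at $(1-\lambda)S$, where
\[
dS_t/S_t=\mu(Y_t)dt+\sigma(Y_t)dW_t,\qquad Y_0=y .
\]
Write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives, and set
\[
\theta:=\mu/\sigma^2,\qquad \Gamma:=\theta(1-\theta)-\theta' .
\]

\begin{standingassumption}\label{sa}
\textup{(i)} $\mu,\sigma\in C_b^\infty(\RR)$, $\inf\sigma>0$, and $0<\theta<1$.

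\textup{(ii)} $\liminf_{|z|\to\infty}|\Gamma(z)|>0$, and all zeros of $\Gamma$ have finite order.
\end{standingassumption}

Thus $\Gamma$ has finitely many zeros $y_1,\dots,y_N$, where $N\ge0$, and
\[
\Gamma(z)\sim\gamma_j(z-y_j)^{k_j}\quad(z\to y_j),\qquad\gamma_j\ne0 .
\]
If $N\geq1$, we put $k:=\max_jk_j$.

\begin{definition}
Fix an endowment $(\eta_B,\eta_S)\in\RR_+^2\setminus\{0\}$. Let $\varphi^0,\varphi$ be adapted c\`adl\`ag processes of finite variation with $(\varphi^0_{0-},\varphi_{0-})=(\eta_B,\eta_S)$, and let $\kappa\ge0$ be progressive and locally integrable. The triple $(\varphi^0,\varphi,\kappa)$ is \emph{admissible} if
\[
d\varphi^0_t=(1-\lambda)S_td\varphi_t^\downarrow-S_td\varphi_t^\uparrow-\kappa_tdt,\qquad
\varphi^0_t+\varphi_t^+(1-\lambda)S_t-\varphi^-_tS_t\ge0 .
\]
For $\delta>0$, the \emph{value function} $u(\lambda)$ is the supremum of $E\int_0^\infty e^{-\delta t}\log\kappa_t\,dt$ over all admissible triples.
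\end{definition}

The Green function $G$ of $Y$ is defined by
\[
E\int_0^\infty e^{-\delta t}f(Y_t)\,\qv_t=\int_\RR G(y,z)f(z)\,dz .
\]
It is continuous, strictly positive, and integrable in $z$. The map $y\mapsto G(y,z)$ is $C^1$ away from $z$, and its derivative has a nonzero jump at $z$ (see \cite[Chapter II]{bs}). By Merton's rule, the frictionless value for initial wealth $v$ is
\[
U(v)=\frac1\delta\Big(\log(\delta v)-1+\frac12\int G(y,z)\theta(z)^2dz\Big),
\]
and we write $u(0):=U(\eta_B+\eta_SS_0)$.

We will compare $u(\lambda)$ with the value of a tracking problem. It is convenient to allow slightly more general data than the market provides.

\begin{definition}[Tracking problem]\label{def:track}
Let $m,\sigma\in C_b^\infty(\RR)$ with $\inf\sigma>0$, let $A,B\in C_b^\infty(\RR\times[-2,2])$, and let $C_0$ be a bound for $|A|$ and $|B|$. Put
\[
\Gamma:=A(\cdot,0),\qquad b:=B(\cdot,0).
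\]
Assume that $\Gamma$ satisfies Standing Assumption \ref{sa}\textup{(ii)} and that $b>0$ at its multiple zeros. Let $dY=m(Y)\sigma(Y)^2dt+\sigma(Y)dW$. A \emph{deviation process} is an adapted c\`adl\`ag process $X$ with $|X|\le2$ and
\[
dX_t=B_t\,\qv_t+A_t\sigma(Y_t)dW_t+dL_t,\qquad X_{0-}=x\in(-1,1).
\]
Here $L$ has finite variation, $|A_t|,|B_t|\le C_0$, and $(A_t,B_t)=(A,B)(Y_t,X_t)$ whenever $|X_t|<1$. We call $X$ \emph{regular} if $|X_t|<1$ for all $t$. Its \emph{cost} is
\[
\cT_\eps(X):=E\int_{[0,\infty)}e^{-\delta t}\big(\tfrac12X_t^2\,\qv_t+\eps|dL_t|\big).
\]
\end{definition}

Throughout, $C$ denotes constants that depend neither on $\eps$ nor on $X$. Every deviation process satisfies
\begin{equation}\label{eq:lip}
|A_t-\Gamma(Y_t)|+|B_t-b(Y_t)|\le C|X_t| .
\end{equation}
The \emph{market data} are $m=\theta-\frac12$ and, with $\pi=\theta+x$,
\[
A=\pi(1-\pi)-\theta',\qquad B=-\pi(1-\pi)x+\delta\pi/\sigma^2-m\theta'-\theta''/2 .
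\]
For them, the two definitions of $\Gamma$ agree, and
\begin{equation}\label{eq:b}
b=\delta\theta/\sigma^2+\Gamma'/2 .
\end{equation}
In particular, $b>0$ at multiple zeros of $\Gamma$.

\begin{lemma}\label{lem:reduction}
Let $\eps=\lambda/(2-\lambda)$, $\bar S=(1-\lambda/2)S$, $v=\eta_B+\eta_S\bar S_0$, and $x=\eta_S\bar S_0/v-\theta(y)$. For the market data, a sufficiently large fixed $C_0$, and small $\lambda$,
\[
\inf_X\cT_{\eps/(1+3\eps)}(X)-C\eps^2\le\delta\big(U(v)-u(\lambda)\big)\le\inf_{X\textup{ regular}}\cT_{\eps/(1-3\eps)}(X).
\]
\end{lemma}

\begin{proof}
Take an admissible triple. Mix it, with a small weight, with the policy of liquidating at once and consuming at the relative rate $\delta$. This lowers its utility by an arbitrarily small amount. We may therefore assume that $\kappa_t$ and the liquidation wealth are bounded below by a positive multiple of $e^{-\delta t}$.

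The bid and ask prices are $(1\mp\eps)\bar S$. Put $V=\varphi^0+\varphi\bar S$, $\pi=\varphi\bar S/V$, $c=\kappa/V$, and $Z=\pi-\theta(Y)$. Then $|\pi|<1/\eps$, and It\^o's formula gives
\begin{equation}\label{eq:dyn}
\begin{aligned}
d\log V&=\tfrac12(\theta^2-Z^2)\,\qv-c\,dt+\pi\sigma\,dW-dQ,\\
d\pi&=-\pi(1-\pi)Z\,\qv+c\pi\,dt+\pi(1-\pi)\sigma\,dW+d\Pi,
\end{aligned}
\end{equation}
where $Q$ and $\Pi$ record the effect of trades. Purchases preserve $V(1+\eps\pi)$ and sales preserve $V(1-\eps\pi)$. Hence
\begin{equation}\label{eq:Q}
dQ=\frac{\eps}{1+\eps\pi}d\Pi^\uparrow+\frac{\eps}{1-\eps\pi}d\Pi^\downarrow,
\end{equation}
where at a jump the right-hand side is integrated along the segment from $\pi_{t-}$ to $\pi_t$. By \eqref{eq:dyn} and the lower bound on $V$, we have $|E\log V_t|=O(1+t)$. Integrating by parts, we find that $\delta$ times the difference between $U(v)$ and the utility of the triple equals
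\begin{equation}\label{eq:loss}
E\int_{[0,\infty)}e^{-\delta t}\big(\tfrac12Z^2\,\qv+\psi(c)\,dt+dQ\big),\qquad\psi(c):=c-\delta-\delta\log(c/\delta).
\end{equation}

Fix a smooth function $f$ with $f(z)=z$ on $[-1,1]$, $0\le f'\le1$, and $f'=0$ outside $[-2,2]$. Then $X=f(Z)$ is a deviation process, with $A_t=f'(Z)A(Y,Z)$ and $B_t=f'(Z)B(Y,Z)+\frac12f''(Z)A(Y,Z)^2$. Its control is
\[
dL=f'(Z)\big(d\Pi+(c-\delta)\pi\,dt\big),
\]
with the same convention at jumps. Since $|\pi|\le3$ wherever $f'(Z)\neq0$, we obtain
\[
\frac{\eps}{1+3\eps}|dL|\le dQ+3\eps|c-\delta|\,dt .
\]
For $s=\pm3\eps$ we have $\sup_c\,(s(c-\delta)-\psi(c))=-\delta(s+\log(1-s))\le C\eps^2$. Together with $|X|\le|Z|$, this proves the first inequality.

Conversely, let $X$ be regular with finite cost. Put $\pi=\theta(Y)+X$, $\Pi=L$, and $c=\delta$, and define $Q$ and $V$ by \eqref{eq:Q} and \eqref{eq:dyn}. Reversing the computation shows that $((1-\pi)V,\pi V/\bar S,\delta V)$ is self-financing. It is admissible because $|\pi|\le2$, and \eqref{eq:loss} is at most $\cT_{\eps/(1-3\eps)}(X)$.
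\end{proof}

\section{Heuristic derivation of the exponents}

This section is only motivation, apart from the definition \eqref{eq:Delta}. In the clock $\langle Y\rangle$, the deviation has volatility about $\Gamma$ and drift about $b$. Ignore the drift and freeze $Y$. As in Rogers \cite{rogers}, keeping $X$ in $[-\Delta,\Delta]$ then costs $\Delta^2/6+\eps\Gamma^2/(2\Delta)$ per unit of time. The minimum equals $\Delta^2/2$ and is attained at
\begin{equation}\label{eq:Delta}
\Delta:=\big(\tfrac32\eps\Gamma^2\big)^{1/3}.
\end{equation}

Crossing the band takes a time of order $\Delta^2/\Gamma^2$. The drift is therefore negligible only if $\Delta\ll\Gamma^2$, that is, if $|\Gamma|\gg\eps^{1/4}$. Around a zero of order $k$, this fails in a layer of width $h=\eps^{1/(4k)}$. In the layer, the rate $\Delta^2/2$ is wrong by an amount of order $\eps$. Since the time spent there is of order $h$, we expect a correction of order $\eps h$.

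A visit to the layer lasts for a time of order $h^2$, whereas $X$ relaxes in time $\eps^{1/2}$. For $k\ge2$ these scales separate, so $Y$ may still be frozen, provided the drift is kept. For $k=1$ they coincide. After rescaling, $Y$ becomes a Brownian motion $\omega$, and one has to track $\omega_s^2/2+\beta s$, where $\beta=b/\Gamma'-1/2$. By \eqref{eq:b}, $\beta$ is proportional to the impatience rate.

\section{Construction of the correctors}

In this section we consider a general tracking problem. The \emph{excess cost} of a deviation process between stopping times $\tau\le\tau'$ is
\[
\cC_{\tau,\tau'}:=\int_{(\tau,\tau']}e^{-\delta t}\Big(\frac{X_t^2-\Delta(Y_t)^2}2\,\qv_t+\eps|dL_t|\Big)
+\eps e^{-\delta\tau'}|X_{\tau'}|-\eps e^{-\delta\tau}|X_\tau|,
\]
where terms at infinite times are zero. It is additive over consecutive intervals, and resetting $X$ to $0$ at time $\tau'$ does not increase it. We estimate it with correctors, in the spirit of \cite{js,st}.

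\begin{lemma}\label{lem:ver}
Suppose $Y$ stays in a closed set $I$ on $[\tau,\tau']$. Let $\Phi(y,x)$ be $C^2$ near $I\times[-2,2]$ and bounded there together with its gradient, with $|\Phi_x|\le\eps$. Put $\Phi^\circ_t=\Phi(Y_t,X_t)-\eps|X_t|$ and
\[
\cR_t:=\tfrac12\Phi_{yy}+m\Phi_y+A_t\Phi_{xy}+\tfrac12A_t^2\Phi_{xx}+B_t\Phi_x-\frac{\delta}{\sigma^2}\Phi+\frac{X_t^2-\Delta^2}2,
\]
evaluated at $(Y_t,X_t)$. Then
\[
E[\cC_{\tau,\tau'}|\cF_\tau]\ge E\Big[\int_\tau^{\tau'}e^{-\delta t}\cR_t\,\qv_t+e^{-\delta\tau}\Phi_\tau^\circ-e^{-\delta\tau'}\Phi^\circ_{\tau'}\Big|\cF_\tau\Big].
\]
Equality holds if $L$ is continuous and $\Phi_x\,dL=-\eps|dL|$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-\delta t}\Phi(Y_t,X_t)$. The change of $\Phi$ caused by $L$, jumps included, is at least $-\eps|dL|$.
\end{proof}

We will obtain equality by reflecting $X$ at two separated smooth curves depending on $Y$. After an affine change of the variable $x$, this is a Skorokhod equation on $[-1,1]$ with adapted Lipschitz coefficients, so it has a strong solution \cite{sk}.

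\subsection{Away from the zeros}
The relevant small parameter is
\[
\alpha:=\Delta/\Gamma^2=(3\eps/2)^{1/3}|\Gamma|^{-4/3},\qquad\text{so that}\qquad\eps=\tfrac23\alpha\Delta^2 .
\]
We centre the band at $x_c:=-\eps b/\Delta=-\frac23b\alpha\Delta$. This is the displacement found in \cite{gms} for constant coefficients and in \cite{martin} for factor models.

\begin{lemma}\label{lem:outer}
There are $\alpha_0>0$ and $C$ with the following property. Suppose that $\alpha(Y)\le\alpha_0$ on $[\tau,\tau']$, and put
\[
\mathcal{E}:=\eps E\Big[\int_\tau^{\tau'}e^{-\delta t}\alpha(Y_t)\,\qv_t+e^{-\delta\tau}\Delta(Y_\tau)+e^{-\delta\tau'}\Delta(Y_{\tau'})\Big].
\]
Then $E\cC_{\tau,\tau'}\ge-C\mathcal{E}$ for every deviation process. The process with $X_\tau=0$ that is reflected at $x_c(Y)\pm\Delta(Y)$ stays in $(-1,1)$ and satisfies $E\cC_{\tau,\tau'}\le C\mathcal{E}$.
\end{lemma}

\begin{proof}
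Let $a_1=A_x(\cdot,0)$ and $g=\frac12b+\frac32\Gamma a_1-\Gamma'$. Define $F,H\in C^2(\RR)$ by $F(0)=H(0)=0$ and
\[
F'(\xi)=\tfrac12(3\xi-\xi^3),\qquad H'(\xi)=\tfrac12(1-\xi^2)^2\qquad\text{for }|\xi|\le1,
\]
with $F'=\operatorname{sgn}\xi$ and $H'=0$ for $|\xi|>1$. Set
\[
\Phi(y,x):=\eps\Delta\big(F(\xi)+\alpha gH(\xi)\big),\qquad\xi:=(x-x_c)/\Delta .
\]
Then $|\Phi-\eps|x||\le C\eps\Delta$. On $[-1,1]$ we have $1-|F'|\ge(1-|\xi|)^2\ge H'/2$. Thus $|\Phi_x|\le\eps$ for small $\alpha_0$, and $\Phi_x=\pm\eps$ at $\xi=\pm1$. For small $\alpha_0$, the band $\{|\xi|\le1\}$ also contains $x=0$ and lies in $\{|x|<1\}$. By Lemma \ref{lem:ver}, it suffices to show that $|\cR|\le C\eps\alpha$ in the band and $\cR\ge-C\eps\alpha$ outside it.

For $i\le2$, the $i$-th derivatives of $\Delta$, $\alpha g$, and $x_c$ are bounded by $C|\Gamma|^{-i}$ times $\Delta$, $\alpha$, and $\alpha\Delta$, respectively. Hence
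\[
\xi_y=-\frac{2\Gamma'}{3\Gamma}\xi+O(\alpha/|\Gamma|),\qquad\xi_{yy}=O\big((1+|\xi|)/\Gamma^2\big).
\]
It follows that $\Phi$, $\Phi_y$, and $\Phi_{yy}$ are $O(\eps\alpha(1+|\xi|))$. Using \eqref{eq:lip} and $\Delta=O(\alpha)$, we also get
\begin{align*}
B_t\Phi_x&=\eps bF'(\xi)+O\big(\eps\alpha(1+|\xi|)\big),\\
\tfrac12(x^2-\Delta^2)&=\tfrac12\Delta^2(\xi^2-1)-\eps b\xi+O(\eps\alpha).
\end{align*}
In the band we have $A_t=\Gamma(1+\alpha\Gamma a_1\xi+O(\alpha^2))$, and therefore
\begin{align*}
\tfrac12A_t^2\Phi_{xx}&=\tfrac12\Delta^2(1-\xi^2)+\eps\big(\tfrac32\Gamma a_1-g\big)\xi(1-\xi^2)+O(\eps\alpha),\\
A_t\Phi_{xy}&=-\eps\Gamma'\xi(1-\xi^2)+O(\eps\alpha).
\end{align*}
Since $F'(\xi)-\xi=\frac12\xi(1-\xi^2)$ there, the choice of $g$ gives $\cR=O(\eps\alpha)$. Outside the band, $\Phi_{xx}=\Phi_{xy}=0$, so
\[
\cR\ge(|\xi|-1)(\Delta^2-C\eps)-C\eps\alpha .
\]
The first term is nonnegative for small $\alpha_0$, because $\eps=\frac23\alpha\Delta^2$.
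\end{proof}

\subsection{Visits to a zero}
Fix a zero $y_j$ and a large number $R$. In the rest of this section, constants may depend on $R$, and $o(1)$ refers to $\eps\to0$, uniformly in $X$ and in the stopping times. Put
\[
h_j:=\begin{cases}(\eps/|\gamma_j|)^{1/4},&k_j=1,\\ \eps^{1/(4k_j)},&k_j\ge2,\end{cases}
\qquad
w_j(z):=\frac1{h_j}\int_{y_j}^z\exp\Big(-2\int_{y_j}^{z'}m\Big)dz' .
\]
We write $h=h_j$ and $\gamma=\gamma_j$. A \emph{visit} to $y_j$ is an interval $[\tau,\tau']$, where $\tau$ is a stopping time with $|w_j(Y_\tau)|=R$ on $\{\tau<\infty\}$ and $\tau'$ is the next time at which $|w_j(Y)|=2R$.

Since $w_j$ is a scale function, $w_j(Y)$ becomes a Brownian motion $\omega$ in the clock $s=\int_\tau^tw_j'(Y)^2\qv$. It starts at $\pm R$, and the visit ends at the exit time $T$ of $\omega$ from $(-2R,2R)$. During the visit, $hw_j'(Y)=1+O(h)$ and $t-\tau\le Ch^2s$. For bounded even $f$, the Green function of an interval gives
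\begin{equation}\label{eq:green}
E\int_0^Tf(\omega_s)ds=R\int f\chi_R\,dw,\qquad\chi_R(w):=\min\{1,(2-|w|/R)^+\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:occ}
E\Big[\int_\tau^{\tau'}e^{-\delta t}f(w_j(Y_t))\,\qv_t\Big|\cF_\tau\Big]=e^{-\delta\tau}h^2\Big(R\int f\chi_R\,dw+o(1)\Big).
\end{equation}

We need two crude bounds. They hold for any stopping time $\tau$ with $|w_j(Y_\tau)|\le2R$, and $\tau'$ as above. On $[\tau,\tau']$ we have $\Gamma^2\le C\eps^{1/2}$ and $\Delta^2\le C\eps$, and the expected length of this interval is at most $Ch^2$. Apart from the control, $e^{-\delta t}X_t$ has a drift bounded by $Ce^{-\delta t}$. Taking the conditional expectation of its increment, we see that every deviation process satisfies
\begin{equation}\label{eq:crude1}
E[\cC_{\tau,\tau'}|\cF_\tau]\ge E\Big[\int_\tau^{\tau'}e^{-\delta t}\tfrac12X_t^2\,\qv_t\Big|\cF_\tau\Big]-Ce^{-\delta\tau}\eps h^2 .
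\end{equation}
If $X_\tau=0$ and $X$ is reflected at $\pm\eps^{1/2}$, then It\^o's formula for $X^2$ bounds the expected variation of $L$ by $Ch^2$. For this process,
\begin{equation}\label{eq:crude2}
E[\cC_{\tau,\tau'}|\cF_\tau]\le Ce^{-\delta\tau}\eps h^2 .
\end{equation}

\subsection{Multiple zeros}
Here we use the ergodic singular control problem for a Brownian motion with variance $v$ and drift $b$. Problems of this kind are classical \cite{karatzas,jz}; we derive the formulas we need. Let $\ell(z)=\coth z-1/z$, which increases from $0$ to $1$ on $(0,\infty)$. For $v,b>0$, define $D>0$ and $\rho$ by
\begin{equation}\label{eq:rho}
D^2\ell(2bD/v)=b,\qquad\rho(v,b):=\tfrac12\big(D^2+b^2/D^2\big).
\end{equation}
Put also $\rho(v,0):=\frac12(3v/2)^{2/3}$.

Since $\ell(z)<\min\{1,z/3\}$, we have $D^2>b$ and $D^3>3v/2$. In particular, $\rho(v,b)>\rho(v,0)$. As $v\to0$, we have $\rho(v,b)\to b$. As $v\to\infty$, the expansion $\ell(z)=z/3+O(z^3)$ gives $D^3=\frac32v(1+O(D^{-4}))$, and hence $\rho(v,b)-\rho(v,0)=O(v^{-2/3})$. Therefore
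\[
I_n:=\int_\RR\big(\rho(w^{2n},1)-\rho(w^{2n},0)\big)dw\in(0,\infty),\qquad n\ge2 .
\]
For $k_j\ge2$, put
\[
c_{j,R}:=\int\big(\rho(\gamma^2w^{2k_j},b(y_j))-\rho(\gamma^2w^{2k_j},0)\big)\chi_R(w)\,dw .
\]
The scaling $\rho(v,b)=b\rho(vb^{-3/2},1)$ and monotone convergence show that
\begin{equation}\label{eq:cmult}
c_j:=\lim_{R\to\infty}c_{j,R}=b(y_j)^{1+3/(4k_j)}|\gamma_j|^{-1/k_j}I_{k_j}.
\end{equation}

\begin{lemma}\label{lem:mult}
Let $k_j\ge2$, and let $\eps$ be sufficiently small. On a visit to $y_j$, every deviation process satisfies
\[
E[\cC_{\tau,\tau'}|\cF_\tau]\ge e^{-\delta\tau}\eps h^2(Rc_{j,R}-1).
\]
Starting from $X_\tau=0$, one can keep $|X|<1$ and achieve
\[
E[\cC_{\tau,\tau'}|\cF_\tau]\le e^{-\delta\tau}\eps h^2(Rc_{j,R}+1).
\]
\end{lemma}

\begin{proof}
Write $b=b(y_j)$. For $v>0$, put $\xi_\pm=-b/D\pm D$. Then $\xi_-<0<\xi_+$ and $\xi_\pm^2/2=\rho\mp b$, where $\rho=\rho(v,b)$. On $[\xi_-,\xi_+]$, let $p=p(v,\xi)$ solve
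\[
\tfrac12vp_\xi+bp+\tfrac12\xi^2=\rho,\qquad p(v,\xi_-)=-1 .
\]
Then $p_\xi(v,\xi_-)=0$, and differentiating the equation gives
\[
p_\xi(v,\xi)=-\frac2v\int_{\xi_-}^\xi ze^{2b(z-\xi)/v}dz .
\]
The probability density proportional to $e^{2bz/v}$ on $[\xi_-,\xi_+]$ has mean $-b/D+D\ell(2bD/v)=0$. Thus $p_\xi\ge0$ and $p_\xi(v,\xi_+)=0$, whence $p(v,\xi_+)=1$. Extend $p$ by $-1$ to the left and by $1$ to the right. Then
\begin{equation}\label{eq:hjb}
\tfrac12vp_\xi+bp+\tfrac12\xi^2=\rho+\Xi,\qquad0\le\tfrac12vp_\xi\le\rho+b,
\end{equation}
where $\Xi=0$ in the band $[\xi_-,\xi_+]$ and $\Xi=(\xi^2-\xi_\pm^2)/2\ge0$ beyond $\xi_\pm$.

Differentiating $p(v,\xi_\pm(v))=\pm1$ shows that $p_v$ also vanishes at the edges of the band. So $p$ is $C^1$ and piecewise smooth, and $\Psi(v,\xi):=\int_0^\xi p(v,z)dz$ is $C^2$. Its first and second derivatives, as well as $\Psi-|\xi|$, are bounded when $v$ ranges over a compact subset of $(0,\infty)$.

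Fix $\nu\in(0,1)$ and apply Lemma \ref{lem:ver} to
\[
\Phi(y,x)=\eps^{3/2}\Psi(v,\xi),\qquad v=\gamma^2w^{2k_j}+\nu,\quad w=w_j(y),\quad\xi=\eps^{-1/2}x .
\]
Since $h\ge\eps^{1/8}$, the terms $\Phi_y$ and $\Phi_{yy}$ are $O(\eps^{3/2}h^{-2})=o(\eps)$. The terms $\Phi_{xy}$ and $\Phi_{xx}$ vanish outside the band. In the band, $A_t=\eps^{1/4}(\gamma w^{k_j}+o(1))$, so $A_t\Phi_{xy}=O(\eps^{5/4}/h)=o(\eps)$. By \eqref{eq:lip} and \eqref{eq:hjb},
\[
\cR/\eps=\rho(v,b)-\rho(\gamma^2w^{2k_j},0)-\tfrac12\nu p_\xi+\Xi+o(1)(1+|\xi|).
\]
As $\Xi$ grows quadratically, the sum of the last two terms is at least $-o(1)$. In the band it equals $o(1)$. Moreover, $\Phi^\circ=O(\eps^{3/2})=o(\eps h^2)$.

By \eqref{eq:hjb}, we have $0\le\nu p_\xi/2\le\nu(\rho+b)/v$. As $\nu\to0$, this bound tends to zero and $\rho(v,b)$ tends to $\rho(\gamma^2w^{2k_j},b)$, both boundedly on $0<|w|\le2R$. Choose first $\nu$ and then $\eps$ small. Now \eqref{eq:occ} gives the lower bound, and it gives the upper bound for the process reflected at the edges of the band.
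\end{proof}

\subsection{Simple zeros}
Let $\omega$ and $T$ be as above, and let $\beta\in\RR$. A \emph{layer process} is an adapted c\`adl\`ag process with deterministic initial value and
\[
dX_s=\omega_s\,d\omega_s+(\beta+\tfrac12)ds+dL_s=d(\omega_s^2/2+\beta s)+dL_s,
\]
where $L$ has finite variation. Define
\begin{gather*}
J(X):=E\Big[\int_0^T\big(\tfrac12X_s^2-\rho(\omega_s^2,0)\big)ds+\int_{(0,T]}|dL_s|+|X_T|\Big],\\
K_R(\beta):=\frac1R\inf_X\big(J(X)-|X_0|\big),\qquad
\bar K_R(\beta):=\frac1R\inf_{|X_0|\le3R^{2/3}}J(X).
\end{gather*}
Both infima are finite, by the argument for \eqref{eq:crude1}, and neither depends on the sign of $\omega_0$. They are also the same for every filtration in which $\omega$ is a Brownian motion. Indeed, conditioning $L$ on the whole path of $\omega$ gives a control adapted to $\omega$, and by Jensen's inequality it does not increase $J$.

\begin{lemma}\label{lem:start}
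The function $\bar K_R$ is convex. If $R^{4/3}\ge|\beta+\frac12|$, then
\[
K_R(\beta)\le\bar K_R(\beta)\le K_R(\beta)+7R^{-1/3}.
\]
\end{lemma}

\begin{proof}
The functional $J$ is jointly convex in $(X_0,\beta,L)$, which gives the first claim. The left inequality is obvious. For the right one, put $M=3R^{2/3}$ and $\beta'=|\beta+\frac12|$, and take a layer process $X$ with $J(X)<\infty$. If $|X_0|\le M$, then $R\bar K_R\le J(X)-|X_0|+M$. Suppose that $X_0>M$; the case $X_0<-M$ is symmetric.

Let $\zeta=T\wedge\inf\{s:X_s\le M\}$ and $\Lambda=\{X_\zeta\le M\}$. Let $\bar X$ start at $0$, be reflected at $\pm R^{2/3}$ until $\zeta$, and then be reset to $0$. On $\Lambda$, it jumps on to $X_\zeta$ and follows $X$ afterwards. Off $\Lambda$ we have $\zeta=T$, and $\bar X$ stays at $0$.

We omit the costs common to both processes. By It\^o's formula for $\bar X^2$, the expected cost of the reflection is at most $(2R^{4/3}+\beta')E\zeta$. So $\bar X$ pays at most
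\[
(\tfrac52R^{4/3}+\beta')E\zeta+R^{2/3}+E[|X_\zeta|1_\Lambda].
\]
For $X$, we have $E\int_{(0,\zeta]}|dL|\ge X_0-EX_\zeta-\beta'E\zeta$, and off $\Lambda$ there is the terminal cost $X_\zeta$. So $X$ pays at least
\[
X_0+(\tfrac92R^{4/3}-\beta')E\zeta-E[X_\zeta1_\Lambda].
\]
Since $|X_\zeta|+X_\zeta\le2M$ on $\Lambda$, we obtain $J(\bar X)\le J(X)-X_0+7R^{2/3}$.
\end{proof}

\begin{lemma}\label{lem:simple}
Let $k_j=1$ and $\beta_j:=b(y_j)/\gamma_j-\frac12$, and let $\eps$ be sufficiently small. On a visit to $y_j$, every deviation process satisfies
\[
E[\cC_{\tau,\tau'}|\cF_\tau]\ge e^{-\delta\tau}\eps|\gamma|h^2\big(RK_R(\beta_j)-1\big).
\]
Starting from a suitable deterministic $X_\tau$ with $|X_\tau|\le3|\gamma|h^2R^{2/3}$, one can keep $|X|<1$ and achieve
\[
E[\cC_{\tau,\tau'}|\cF_\tau]\le e^{-\delta\tau}\eps|\gamma|h^2\big(R\bar K_R(\beta_j)+1\big).
\]
\end{lemma}

\begin{proof}
We condition on $\cF_\tau$ and take $\tau=0$. In the clock $s$, put
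\[
\tilde X_s=\frac{e^{-\delta t}X_t}{\gamma h^2},\qquad d\tilde L_s=\frac{e^{-\delta t}dL_t}{\gamma h^2}.
\]
Then $d\tilde X=\tilde A\,d\omega+\tilde B\,ds+d\tilde L$, where
\[
\tilde A=\frac{e^{-\delta t}A_t}{\gamma h^2w_j'(Y_t)},\qquad
\tilde B=\frac{e^{-\delta t}(B_t-\delta X_t/\sigma^2)}{\gamma h^2w_j'(Y_t)^2}.
\]
By \eqref{eq:lip} and $\Gamma(Y)=\gamma h\omega+O(h^2)$,
\begin{equation}\label{eq:close}
|\tilde A_s-\omega_s|+|\tilde B_s-\beta_j-\tfrac12|\le Ch(1+s+|\tilde X_s|).
\end{equation}
Since $\eps=|\gamma|h^4$, the normalized cost $\tilde\cC:=E\cC_{0,\tau'}/(\eps|\gamma|h^2)$ satisfies
\begin{equation}\label{eq:norm}
\tilde\cC=J(\tilde X)-|\tilde X_0|+\frac12E\int_0^T\Big(\frac{e^{\delta t}}{h^2w_j'(Y_t)^2}-1\Big)\tilde X_s^2\,ds+o(1),
\end{equation}
where $J(\tilde X)$ is computed with the control $\tilde L$.

\emph{Lower bound.} Let $q=E\int_0^T\tilde X^2ds$ and $Z=\int_0^\cdot(\tilde A-\omega)d\omega$. By \eqref{eq:close}, we have $EZ_T^2\le Ch^2(1+q)$. It\^o's formula for the nonnegative process $Z^2(4R^2-\omega^2)$ gives
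\[
E\int_0^TZ^2ds\le E\int_0^T\big(4R^2(\tilde A-\omega)^2+8R|Z||\tilde A-\omega|\big)ds,
\]
so $E\int_0^TZ^2ds\le Ch^2(1+q)$ as well. Now $\tilde X-Z$ is a layer process with control $\tilde L+\int_0^\cdot(\tilde B-\beta_j-\frac12)ds$. By \eqref{eq:close} and the Cauchy--Schwarz inequality,
\[
J(\tilde X-Z)\le J(\tilde X)+Ch(1+q).
\]
The bracket in \eqref{eq:norm} is at least $-Ch$. Hence $\tilde\cC\ge RK_R(\beta_j)-Ch(1+q)-o(1)$, which proves the claim if $q\le h^{-1/2}$. For larger $q$, it follows from \eqref{eq:crude1}, which gives $\tilde\cC\ge q/4-C$.

\emph{Upper bound.} Choose a layer process $\hat X$ adapted to $\omega$, with control $\hat L$, such that $|\hat X_0|\le3R^{2/3}$ and $J(\hat X)\le R\bar K_R(\beta_j)+\frac12$. Note that $\sup_{s\le T}|\hat X_s|$ is integrable. Start from $\tilde X_0=\hat X_0$, and use the control $\tilde L=\hat L$ until
\[
\zeta:=T\wedge h^{-1/2}\wedge\inf\{s:|\tilde X_s|\ge h^{-1/2}\}.
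\]
At time $\zeta$, replace the value $\tilde X_\zeta$ so obtained by $0$, at an extra cost of at most $|\tilde X_\zeta|$. If $\zeta<T$, reflect $X$ at $\pm\eps^{1/2}$ from then on. This keeps $|X|\le Ch^{3/2}$.

Before $\zeta$, the right-hand side of \eqref{eq:close} is at most $Ch^{1/2}$, and the bracket in \eqref{eq:norm} is $O(h)$. The Burkholder--Davis--Gundy inequality gives $E\sup_{s\le\zeta}|\tilde X_s-\hat X_s|^4\le Ch^2$. It follows that $P(\zeta<T)\to0$ and $E|\tilde X_\zeta|\to E|\hat X_T|$, and that
\[
E\int_0^\zeta\tilde X^2ds\le E\int_0^T\hat X^2ds+o(1).
\]
By \eqref{eq:crude2}, the normalized cost after $\zeta$ is at most $CP(\zeta<T)$. Altogether, $\tilde\cC\le J(\hat X)+o(1)$.
\end{proof}

\section{Asymptotic expansion of the value function}

We now cut the time axis into visits and the intervals between them. The same argument proves that $K_R$ converges as $R\to\infty$.

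\begin{proposition}\label{prop:track}
The limit $K(\beta):=\lim_{R\to\infty}K_R(\beta)$ exists for every $\beta\in\RR$, and $K$ is finite and convex. In any tracking problem, the infima of $\cT_\eps$ over all deviation processes and over the regular ones are both of the form
\[
\frac12\int G(y,z)\Delta(z)^2dz+\eps|x|+
\begin{cases}
O(\eps^{4/3}),&N=0,\\[2pt]
\Big(\displaystyle\sum_{j:\,k_j=k}c_jG(y,y_j)+o(1)\Big)\eps^{1+\frac1{4k}},&N\ge1,
\end{cases}
\]
uniformly in $x\in(-1,1)$. Here $c_j=|\gamma_j|^{3/4}K(\beta_j)$ if $k_j=1$, and $c_j$ is given by \eqref{eq:cmult} if $k_j\ge2$.
\end{proposition}

\begin{proof}
We have
\[
\cT_\eps(X)=\frac12\int G(y,z)\Delta(z)^2dz+\eps|X_0-x|+\eps|X_0|+E\cC_{0,\infty}.
\]
Moreover, $|X_0-x|+|X_0|\ge|x|$, with equality for $X_0=0$. So we need a lower bound on $E\cC_{0,\infty}$ for all $X$, and an upper bound for one regular $X$ with $X_0=0$. If $N=0$, both follow from Lemma \ref{lem:outer} with $\tau=0$ and $\tau'=\infty$.

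Let $N\ge1$. Fix a large $R$ and let $\eps\to0$. From now on, the constants $C$ are independent of $R$. Put $\tau_0'=0$. Let $\tau_n$ be the first time $t\ge\tau'_{n-1}$ with $|w_j(Y_t)|\le R$ for some $j$, and let $\tau'_n$ be the next time with $|w_j(Y_t)|=2R$. By continuity of $Y$, we have $\tau_n\to\infty$. The intervals $[\tau_n,\tau_n']$ are visits, with one exception: if $y=y_j$ for some $j$, then the first one starts at time $0$ from $w_j=0$. By \eqref{eq:crude1} and \eqref{eq:crude2}, this interval contributes $o(\eps h_j)$ to both bounds, and we disregard it.

\emph{Step 1: The number of visits.} Let $n_j$ be the expected sum of $e^{-\delta\tau_n}$ over the visits to $y_j$. The discounted occupation time of $\{|w_j|<R\}$, in the clock $\langle Y\rangle$, has expectation $2Rh_j(G(y,y_j)+o(1))$. By \eqref{eq:occ}, this also equals $n_jh_j^2(2R^2+o(1))+o(h_j)$. Thus
\begin{equation}\label{eq:count}
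n_j=\frac{G(y,y_j)+o(1)}{Rh_j}.
\end{equation}

\emph{Step 2: The intervals between visits.} Near $y_j$, $|\Gamma(z)|$ is comparable to $|z-y_j|^{k_j}$, and elsewhere it is bounded away from zero. Between visits we therefore have $\alpha(Y)\le CR^{-4/3}+C\eps^{1/3}\le\alpha_0$, so Lemma \ref{lem:outer} applies. Summed over these intervals, the integral terms in $\mathcal{E}$ are at most
\[
C\eps^{4/3}\Big(1+\sum_j(Rh_j)^{1-4k_j/3}\Big)\le C\eps^{4/3}+CR^{-1/3}\sum_j\eps h_j .
\]
The boundary term at time $0$ is $O(\eps^{4/3})$. At both ends of a visit to $y_j$ we have $\eps\Delta(Y)\le C\eps^{3/2}R^{2k_j/3}$. By \eqref{eq:count}, these boundary terms sum to at most
\[
C\eps^{3/2}R^{2k_j/3-1}/h_j .
\]
This is at most $CR^{-1/3}\eps h_j$ if $k_j=1$, and it is $o(\eps h_j)$ if $k_j\ge2$.

\emph{Step 3: Summation.} For the lower bound, add the lower estimates of Lemmas \ref{lem:outer}, \ref{lem:mult}, and \ref{lem:simple}. For the upper bound, concatenate the controls from these lemmas, resetting $X$ to $0$ at the end of each interval. Before a visit to a simple zero, reset $X$ instead to the initial value required in Lemma \ref{lem:simple}. This adds at most $C\eps e^{-\delta\tau_n}\Delta(Y_{\tau_n})$, which is covered by Step 2. The resulting process is regular.

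Put $c_{j,R}=|\gamma_j|^{3/4}K_R(\beta_j)$ if $k_j=1$, and let $\Sigma_R=\sum_{j:k_j=k}c_{j,R}G(y,y_j)$. Zeros of order less than $k$ contribute $o(\eps^{1+1/(4k)})$. By \eqref{eq:count} and Lemma \ref{lem:start}, for either of the two infima the remainder $r_\eps$ after the first two terms satisfies
\begin{equation}\label{eq:sandwich}
\Sigma_R-CR^{-1/3}\le\liminf_{\eps\to0}\frac{r_\eps}{\eps^{1+\frac1{4k}}}\le\limsup_{\eps\to0}\frac{r_\eps}{\eps^{1+\frac1{4k}}}\le\Sigma_R+CR^{-1/3}
\end{equation}
for all large $R$. None of the estimates depends on $x$.

\emph{Step 4: The limit $R\to\infty$.} Given $\beta$, apply \eqref{eq:sandwich} to the data $m=0$, $\sigma=1$, $A(z,x)=\tanh z$, and $B=\beta+\frac12$. Here $\Sigma_R=K_R(\beta)G(y,0)$. The middle terms of \eqref{eq:sandwich} do not depend on $R$, so
\[
|K_R(\beta)-K_{R'}(\beta)|\le C\big(R^{-1/3}+R'^{-1/3}\big).
\]
Hence $K(\beta)$ exists and is finite. By Lemma \ref{lem:start}, $K$ is also the pointwise limit of the convex functions $\bar K_R$. For general data, it remains to let $R\to\infty$ in \eqref{eq:sandwich}.
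\end{proof}

\begin{theorem}\label{thm:main}
Let Standing Assumption \ref{sa} hold, and put $\pi_0=\eta_SS_0/(\eta_B+\eta_SS_0)$. Define $r(\lambda)$ by
\[
\delta\big(u(0)-u(\lambda)\big)=\frac12\Big(\frac{3\lambda}4\Big)^{2/3}\int G(y,z)|\Gamma(z)|^{4/3}dz+\frac\lambda2\big(\pi_0+|\pi_0-\theta(y)|\big)+r(\lambda).
\]
If $\Gamma$ has no zeros, then $r(\lambda)=O(\lambda^{4/3})$. Otherwise, as $\lambda\to0$,
\begin{equation}\label{eq:main}
r(\lambda)=\Big(\sum_{j:\,k_j=k}c_jG(y,y_j)+o(1)\Big)\Big(\frac\lambda2\Big)^{1+\frac1{4k}},
\end{equation}
where, with $d_j=\delta\theta(y_j)/\sigma(y_j)^2$,
\[
c_j=\begin{cases}|\gamma_j|^{3/4}K(d_j/\gamma_j),&k=1,\\[2pt] d_j^{1+3/(4k)}|\gamma_j|^{-1/k}I_k>0,&k\ge2.\end{cases}
\]
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:reduction} with Proposition \ref{prop:track}. Both cost parameters $\eps/(1\pm3\eps)$ equal $\lambda/2+O(\lambda^2)$, so replacing them by $\lambda/2$ causes an error $O(\lambda^{5/3})$. Furthermore, $x=\pi_0-\theta(y)+O(\lambda)$ and
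\[
\delta\big(u(0)-U(v)\big)=-\log(1-\pi_0\lambda/2)=\pi_0\lambda/2+O(\lambda^2).
\]
Finally, \eqref{eq:b} gives $\beta_j=d_j/\gamma_j$ at a simple zero and $b(y_j)=d_j$ at a multiple one.
\end{proof}

\begin{remark}
For constant coefficients, $\Gamma=\theta(1-\theta)$ and $\int G(y,z)dz=\sigma^2/\delta$, and we recover the $\lambda^{2/3}$-term of \cite[Section 5]{gms}. The term of order $\lambda$ only reflects the initial trade and the passage from the ask price to the mid price. This agrees with a calculation of Shreve for the Black-Scholes model, reported in \cite[Section 4]{gms}.
\end{remark}

\section{Solution of the layer problem for $\beta=0$}

It remains to show that the term of order $\lambda^{5/4}$ does not vanish. For $\beta=0$, the target $\omega^2/2$ is a function of $\omega$ alone, and the problem can be solved separately for each level of the position. This idea is known, see Guo and Tomecek \cite{gt} and Martin and Sch\"oneborn \cite{ms}.

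\begin{proposition}\label{prop:K0}
We have $K(0)=-\frac{128}{315}(3/2)^{5/4}$.
\end{proposition}

\begin{proof}
For $\beta=0$, a layer process is of the form $X_s=\omega_s^2/2-z_s$, where the position $z$ has finite variation and $|dz|=|dL|$. We construct the solution of the associated ergodic equation.

Let $a=(3/2)^{1/4}$ and $z_*=2a^2/3$. For $0\le z\le z_*$, put $w_+(z)=\sqrt{6z}$. For $z\ge z_*$, define $w_\pm(z)$ parametrically by
\[
z=a^2\big(t^6/2+t^{-2}/6\big),\qquad w_\pm=a(t^3\pm t^{-1}),\qquad t\ge1 .
\]
Both functions are continuous and increase from $0$ to $\infty$. For $z\ge z_*$, we have $6z=w_-^2+w_-w_++w_+^2$ and
\begin{equation}\label{eq:gap}
w_+^2/2-z=a^2(t^2+t^{-2}/3),\qquad z-w_-^2/2=a^2(t^2-t^{-2}/3).
\end{equation}
Define $\underline z(w)$ and $\overline z(w)$ by $w_+(\underline z)=|w|=w_-(\overline z)$. Then $\underline z\le w^2/2<\overline z$, and $\overline z-\underline z\le C(1+|w|)^{2/3}$ by \eqref{eq:gap}.

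Next, define a function $p(w,z)$, even in $w$, as follows. For $z\le0$, put $p=-1$. For $0\le z\le z_*$, put
\[
p=-1+\tfrac1{12}\big((6z-w^2)^+\big)^2 .
\]
For $z\ge z_*$, put $p=1$ if $|w|\le w_-$ and $p=-1$ if $|w|\ge w_+$, and let
\[
p_w=\tfrac13(w-w_-)(w-w_+)(w+w_-+w_+)\qquad\text{for }w_-\le w\le w_+ .
\]
This is consistent, because the last expression integrates to $-\frac43a^4=-2$. The function $p$ is continuous with values in $[-1,1]$, and it is $C^1$ in $w$. It equals $-1$ for $z\le\underline z(w)$ and $1$ for $z\ge\overline z(w)$, and in between it satisfies $p_{ww}=w^2-2z$.

Set
\[
\Psi(w,z):=\frac{w^2}2-z+\int_{-\infty}^z\big(1+p(w,z')\big)dz' .
\]
Then $\Psi_z=p$ and $\big|\Psi-|w^2/2-z|\big|\le C(1+|w|)^{2/3}$. Furthermore,
\[
\Psi_{ww}=1+\int_{-\infty}^z(w^2-2z')1_{[\underline z,\overline z]}(z')\,dz'
\]
is continuous, and
\[
\tfrac12\Psi_{ww}+\tfrac12(w^2/2-z)^2\ge\phi(w):=\tfrac12+\tfrac12\big(w^2/2-\underline z(w)\big)^2,
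\]
with equality for $\underline z\le z\le\overline z$. It\^o's formula for $\Psi(\omega_s,z_s)$ now shows that every layer process satisfies
\[
J(X)-|X_0|\ge E\int_0^T\big(\phi(\omega_s)-\rho(\omega_s^2,0)\big)ds-CR^{2/3}.
\]
The reverse inequality, with $+CR^{2/3}$, holds if $z_0=R^2/2$ and $z$ is moved only as needed to stay between the separated continuous barriers $\underline z(\omega_s)$ and $\overline z(\omega_s)$. Since $\chi_R$ is the average of $1_{[-q,q]}$ over $q\in[R,2R]$, we conclude from \eqref{eq:green} that
\[
K(0)=2\lim_{q\to\infty}\int_0^q\big(\phi(w)-\tfrac12a^{8/3}w^{4/3}\big)dw,
\]
provided this limit exists.

On $[0,2a]$ we have $\phi=\frac12+w^4/18$, with integral $\frac{46}{45}a^5$. At $w=a(t^3+t^{-1})$, \eqref{eq:gap} gives $\phi=a^4(t^4/2+2/3+t^{-4}/18)$. Hence, for $q=a(t^3+t^{-1})$,
\begin{align*}
\int_{2a}^q\phi\,dw&=a^5\Big(\frac3{14}t^7+\frac12t^3+\frac1{2t}+\frac1{90t^5}-\frac{386}{315}\Big),\\
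\int_0^q\tfrac12a^{8/3}w^{4/3}dw&=\frac3{14}a^5t^7(1+t^{-4})^{7/3}=a^5\Big(\frac3{14}t^7+\frac12t^3+O(1/t)\Big).
\end{align*}
So the limit exists, and $K(0)=2a^5\big(\frac{46}{45}-\frac{386}{315}\big)=-\frac{128}{315}a^5$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let Standing Assumption \ref{sa} hold.
\begin{enumerate}
\item If $\Gamma$ has a multiple zero, then the coefficient in \eqref{eq:main} is positive for all $\delta$ and $y$.
\item If $\Gamma$ has zeros and all are simple, then there is $\delta_0>0$ such that the coefficient is negative for all $\delta<\delta_0$ and all $y$. For every $\delta>0$ with at most one exception, it is nonzero on a nonempty open set of $y$.
\end{enumerate}
Consequently, for every $\delta>0$ with at most one exception, an expansion
\[
u(\lambda)=\sum_{i=0}^3a_i(y)\lambda^{i/3}+O(\lambda^{4/3})
\]
holds at every $y$ if and only if $\Gamma$ has no zeros.
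\end{corollary}

\begin{proof}
Part (1) holds because $G$ and the $c_j$ are positive. In (2), $K$ is continuous with $K(0)<0$, so all $c_j$ are negative for small $\delta$. By convexity, $K$ has at most one zero on each of the two half-lines. As $d_1/\gamma_1$ is a fixed nonzero multiple of $\delta$, we have $c_1\neq0$ for all $\delta$ but at most one. In that case the continuous function $y\mapsto\sum_jc_jG(y,y_j)$ has a kink at $y_1$, so it does not vanish identically. The last assertion follows from Theorem \ref{thm:main}, because $1<1+1/(4k)<4/3$.
\end{proof}

We do not decide whether the exceptional impatience rate actually occurs. The following examples all have constant volatility and a real-analytic drift.

\begin{example}
Let $\theta(z)=\frac12+\frac14\tanh(nz)$ with a real parameter $n>0$. Then
\[
\Gamma(z)=\tfrac1{16}\big(4-4n+(4n-1)\tanh^2(nz)\big).
\]
For $n<1$ there is no zero, and $r(\lambda)=O(\lambda^{4/3})$. For $n=1$ there is a double zero, and $r(\lambda)$ is positive of exact order $\lambda^{9/8}$. For $n>1$ there are two simple zeros, and for small $\delta$ the remainder $r(\lambda)$ is negative of exact order $\lambda^{5/4}$.

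The last case also occurs arbitrarily close, in the uniform norm, to any model covered by \cite{gms}. Take $\theta(z)=\theta_0+\nu\tanh(nz)$, with $\theta_0\in(0,1)$, small $\nu>0$, and $n\nu>\theta_0(1-\theta_0)$. Then $\Gamma$ is a quadratic polynomial in $\tanh(nz)$ that is negative at $0$ and positive at $\pm1$. Hence it has exactly two zeros, both simple.
\end{example}

\begin{example}
For even $k\ge2$, let $\theta=1/(1+e^{-f})$, where $f(z)=\int_0^z(1-\tanh^kz')\,dz'$. Since $f$ is bounded, $\theta$ stays in a compact subset of $(0,1)$, and
\[
\Gamma(z)=\theta(z)(1-\theta(z))\tanh^kz .
\]
Thus $r(\lambda)$ is of exact order $\lambda^{1+1/(4k)}$, for every impatience rate, initial price, and endowment. Given any $p>1$, choose $k$ with $1+1/(4k)<p$. In this model, no polynomial in $\lambda^{1/3}$ approximates the value function up to $O(\lambda^p)$. On the other hand, $r(\lambda)=o(\lambda)$ in every model satisfying Standing Assumption \ref{sa}. Within this class, the cube-root expansion is therefore valid in general up to the order $\lambda$ and no further.
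\end{example}

\end{document}
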